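# Reversible symplectic dynamics that can be learned with either structure but not with both

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks for dynamical systems can be made exactly symplectic, exactly time-reversible, or both. We ask whether a map that can be learned under each constraint separately can also be learned under the two together. For the architectures of Valperga et al. (2022) the answer is no in three or more degrees of freedom. The reason is that standard symplectic $\mathbb R^{2n}$, $n\ge3$, carries an anti-symplectic involution that is smoothly conjugate to the linear one but is not a $C^1$ limit of symplectic conjugates of it. For $n=3$ it is not even a locally uniform limit.

**Keywords:** time-reversal symmetry, symplectic neural networks, universal approximation, anti-symplectic involutions

## 1. Introduction

A network that models a physical system is often built to obey known laws exactly, whatever its weights. The hope is that each such constraint removes only wrong answers. In this paper we show that two constraints, each harmless for a given target, can together make that target impossible to approximate.

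Write $\mathbb R^{2n}=T^*\mathbb R^n$, with $\omega=dp\wedge dq$ and $R(q,p)=(q,-p)$. A diffeomorphism $\mathcal T$ is *reversible* if $R\mathcal TR=\mathcal T^{-1}$. Valperga et al. (2022) model such maps by networks
$$F_g=R\circ g^{-1}\circ R\circ g. \tag{1}$$
They compare symplectic networks, networks (1) with a general invertible $g$, and networks (1) with a symplectic $g$. The second kind does well on their symplectic data, although it ignores the symplectic structure. This suggests a question.

*If symplectic networks and reversible networks can each learn a map, can reversible symplectic networks learn it?*

For a reversible symplectic $\mathcal T$, the map $S=R\mathcal T$ is an anti-symplectic involution, and $\mathcal T=F_g$ means $S=g^{-1}Rg$. The question is therefore whether smooth linearisability of $S$ implies symplectic linearisability, at least approximately. No invariant of the smooth conjugacy class of $S$, such as the topology of its fixed set, can decide this.

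For every $n\ge3$ we construct a reversible symplectic diffeomorphism $\mathcal T$ of $\mathbb R^{2n}$ with the following properties.

- It equals $F_h$ for a smooth diffeomorphism $h$. Symplectic networks and reversible networks each approximate it with all derivatives (Theorem 3.5).
- On a fixed ball, it is at positive $C^1$ distance from the set of all $F_g$ with $g$ symplectic (Theorem 4.4).
- For $n=3$, it is at positive uniform distance from that set (Theorem 4.5).

The fixed set of $S$ is a smoothly unknotted but symplectically knotted Lagrangian plane. So the Lagrangian analogue of the Smith conjecture fails even for smoothly standard involutions.

The map $\mathcal T$ also satisfies the hypotheses of Theorem 3.1 of Valperga et al. (2022), and disproves its final assertion, that $g$ can be taken symplectic. The proof given there integrates a vector field that need not be complete.

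## 2. Setup

All maps are smooth, and convergence is on compact sets. We consider three hypothesis spaces, each with unrestricted depth and width.

- $\mathbf H_S$: compositions of polynomial Hénon maps.
- $\mathbf H_R$: the maps $F_g$, where $g$ is a composition of Real NVP layers with arbitrary coordinate masks and coefficient functions from a $C^\infty$-dense class.
- $\mathbf H_{HR}$: the maps $F_g$ with $g\in\mathbf H_S$.

The space $\mathbf H_S$ is $C^\infty$-dense in the symplectic diffeomorphisms (Turaev, 2003). Compositions of Real NVP layers are $C^\infty$-dense in the orientation-preserving diffeomorphisms, by the argument of Andersén and Lempert (1992). Indeed, on a compact set such a diffeomorphism is the time-one map of a time-dependent vector field, which can be approximated by polynomial fields. If $i\ne j$ and $\partial_ia=\partial_jb=0$, then
$$[a\,\partial_i,\;x_ib\,\partial_j]-[x_ia\,\partial_i,\;b\,\partial_j]=ab\,\partial_j$$
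(Kaliman and Kutzschebauch, 2008). So the fields whose flows are Real NVP layers generate all polynomial fields.

For Weinstein domains we follow Cieliebak and Eliashberg (2012). A hat denotes the completion. A *co-core* is the unstable disc of a critical point of index $n$. A *scaled embedding* is an embedding that pulls one symplectic form back to a positive constant multiple of the other. We regard $T^*\mathbb R^n$ as a subset of $T^*S^n$, whose zero section is denoted $O$.

Besides standard differential topology and neighbourhood theorems, we use four results. In the first two, $n\ge3$.

**(A)** (Cieliebak and Eliashberg, 2012, Chapters 13–14.) Attach smooth handles of index at most $n$ to a Weinstein domain, and suppose that its almost complex structure extends over them. Then the Weinstein structure extends, in that relative homotopy class. Also, a flexible Weinstein domain diffeomorphic to a ball has completion symplectomorphic to $\mathbb R^{2n}$.

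**(B)** (Lazarev, 2019, Theorem 1.21 and the two paragraphs after it.) Let $C_1,\dots,C_m$ be the co-cores of a connected Weinstein domain $X$, with any orientations. Form $C_1\natural\cdots\natural C_m$ along any framed isotropic arcs in $\partial X$ that join consecutive co-cores and avoid the others. Then $X$ is Weinstein homotopic to a flexible domain with one further $n$-handle attached, whose co-core is $C_1\natural\cdots\natural C_m$.

**(C)** (Chekanov, 1998; Lazzarini, 2000.) A closed Lagrangian in $T^*S^n$ that is displaceable by a Hamiltonian isotopy bounds a somewhere injective $J$-holomorphic disc, for every compatible $J$ that is cylindrical at infinity.

**(D)** (Cieliebak and Mohnke, 2018, Theorem 1.2.) Every Lagrangian torus in $\mathbb C^m$ bounds a disc of Maslov index $2$.

Non-standard involutions of symplectic Euclidean space are implicit in earlier work. Knapp (2012) shows that the cotangent bundle of an exotic $\mathbb R^4$ is standard, but the resulting involution is not smoothly linearisable. For *symplectic* involutions one can take $(\mathrm{id},-1)$ on the product of $\mathbb C$ with an exotic space of Seidel and Smith (2005). That example is detected by the symplectic structure of the fixed set, which a Lagrangian fixed set does not have. Knotted Lagrangian discs in the standard ball appear in Lazarev (2020), without an involution fixing them.

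We borrow several ideas. Detecting a contractible domain by a non-displaceable torus is due to Seidel and Smith (2005). Detecting hidden structure by a non-exact deformation follows Harris (2013) and Murphy and Siegel (2018). The deformation we use is the conifold transition of Smith, Thomas and Yau (2002).

## 3. The target map

In this section we attach a contractible Weinstein domain and its mirror image to $T^*S^n$. We then remove one invariant Lagrangian plane. What remains is standard both as a symplectic manifold and as a smooth manifold with involution. Throughout, $n\ge3$.

### 3.1 A contractible domain containing a rigid torus

**Lemma 3.1.** *There are a contractible Weinstein domain $(E^{2n},\lambda)$, a Lagrangian torus $K$ in its interior, and a class $\kappa\in H^1(K;\mathbb Z)$, such that the Liouville and Maslov classes of $K$ are*
$$[\lambda|_K]=c\,\kappa\quad(c>0),\qquad \mu_K=-(4n-2)\,\kappa. \tag{2}$$

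*Proof.* Put $b=2n+1$, $f=u^2-v^b$ and $N=\{f\neq0\}\subset\mathbb C^2$. The group $\mathbb C^*$ acts on $N$ by $(\tau^bu,\tau^2v)$. The space $N$ retracts onto a torus knot complement, so it has the homology of a circle.

The function $\varphi=|u|^2+|v|^2+|f|^{-2}$ is exhausting, strictly plurisubharmonic and $S^1$-invariant. Let $\lambda=-d\varphi\circ i$. On each $\mathbb R_+$-orbit, $\varphi$ has exactly one critical point, and these points form the zero level $N_0$ of the moment map. The function $\zeta=u^2/f$ identifies the Kähler quotient $N_0/S^1$ with $\mathbb C$, with orbifold points at $0$ and $1$. Hence
$$K_0=N_0\cap\{|\zeta|=2\}$$
is a Lagrangian torus.

On $K_0$ the function $u^2v^{-b}=\zeta/(\zeta-1)$ has no winding. So $u$ and $v$ have winding classes $b\kappa$ and $2\kappa$ for an integral class $\kappa$. Frame $K_0$ by $i(bu,2v)$ and a tangent vector on which $d\zeta=i\zeta$. On this frame the volume form $du\wedge dv/f$ takes the value $-uv^{1-b}$. The Maslov class relative to this form is therefore
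$$2\big(b+2(1-b)\big)\kappa=-(4n-2)\kappa.$$

A circle orbit $\gamma_1$ has $\kappa(\gamma_1)=1$. Complete it to a basis of $H_1(K_0)$ by a lift $\gamma_2$ of the positively oriented circle $|\zeta|=2$, chosen with $\kappa(\gamma_2)=0$. Since $\lambda$ descends to the quotient, its periods are $0$ and $a$, where $a>0$ is the reduced area of $\{|\zeta|\le2\}$. The windings of $f=u^2/\zeta$ are $2b$ and $-1$. Replace $\varphi$ by $\varphi+\frac a{2\pi}\log|f|$. This function is still exhausting and defines the same symplectic form, and now $[\lambda|_{K_0}]=2ab\,\kappa$.

Multiply $N$ by $(\mathbb C^*)^{n-2}$, with potential $\sum(|w_j|^2+|w_j|^{-2})$ and volume form $\bigwedge dw_j/w_j$. Let $K$ be the product of $K_0$ with the unit circles. Both classes vanish on these circles, so (2) holds relative to the product volume form.

The critical set of the total potential is semialgebraic, so there are finitely many critical values. This set misses $K$, because $\lambda$ is non-zero on the generator of the circle action there. Perturb the potential to a Morse function away from $K$ and take a large sublevel set. We obtain a Weinstein domain $E_0\supset K$ with the homology of $T^{n-1}$. It has the complex framing $(f\partial_u,\partial_v,w_j\partial_{w_j})$, on which the volume form equals $1$.

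Attach handles of index $2,\dots,n-1$ to make the domain $(n-2)$-connected. Its homology in degrees at least $n$ still vanishes with all coefficients, so $H_{n-1}$ is free. Attach $n$-handles along a basis. The result $E$ is contractible.

These attachments can be made so that the framing extends. For $j\le n-1$, every class in $\pi_j$ is represented by an embedded sphere in the boundary with trivial normal bundle, and $\pi_jSO(2n-1-j)\to\pi_jSO(2n)$ is onto. By (A), $E$ is a Weinstein domain over which the trivialisation of the canonical bundle extends. So (2) holds in $E$. ∎

We need one more model. On $\mathbb H^2\ni(\xi,\eta)$ consider
$$\tilde\lambda=\tfrac12\big(\langle\xi i,d\xi\rangle-\langle\eta i,d\eta\rangle\big),\qquad s=\tfrac12\big(|\xi|^2-|\eta|^2\big). \tag{3}$$
With the complex structure $(\xi i,-\eta i)$ this is standard $\mathbb C^4$. Right multiplication by $e^{i\theta}$ is a circle action with weights $(1,1,-1,-1)$ and moment map $s$. For $s_0\ne0$, let $Y_{s_0}=\{s=s_0\}/S^1$ be the reduced space, the resolved conifold.

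**Lemma 3.2.** *(a) There is no scaled embedding of $E$ in $T^*S^n\setminus O$.*

*(b) If $n=3$ and $s_0\neq0$, there is no scaled embedding of $E$ in $Y_{s_0}$.*

*Proof.* (a) We use the scaling argument of Gromov (1985). Let $\rho_t(q,p)=(q,e^tp)$, and let $\phi^E_t$ be the Liouville flow of $E$. After composing with some $\rho_t$, the embedding $\iota$ is symplectic. The maps $\iota_t=\rho_t\circ\iota\circ\phi^E_{-t}$, $t\ge0$, are then symplectic embeddings. Since $E$ is contractible, they are induced by a Hamiltonian isotopy. For large $t$ the set $\iota_t(E)\subset\rho_t(\iota(E))$ misses $\iota(E)$, so $\iota(K)$ is displaceable.

Apply (C) with a generic $J$. A somewhere injective disc is then regular, so its Maslov index $\mu$ satisfies $n-3+\mu\ge0$. Since $\pi_2(T^*S^n)=0$, its area and index are determined by its boundary through (2). The area is positive, so $\mu\le-(4n-2)$, a contradiction.

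(b) The preimage of $K$ in $\{s=s_0\}$ would be a Lagrangian torus $K'\subset\mathbb C^4$, since a circle bundle over $E$ is trivial. The weights sum to zero, so the complex volume form of $\mathbb C^4$ is invariant. Its contraction with the generator of the action trivialises the canonical bundle of $Y_{s_0}$. Hence $\mu_{K'}$ is the pull-back of the Maslov class of $K$ in this trivialisation. All trivialisations over $E$ are homotopic, so $\mu_{K'}$ is divisible by $10$. This contradicts (D). ∎

### 3.2 The involution

Give $D^*S^n$ its usual Weinstein structure with two critical points. Its Liouville form changes sign under $(q,p)\mapsto(q,-p)$, and its co-core is the fibre $C_0$ over a point $x$. Let $\bar E$ be $E$ with the opposite Liouville form. Attach $E$ by a $1$-handle at a boundary point off $C_0$, and attach $\bar E$ by the mirror handle at the mirror point. This gives a Weinstein domain
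$$X=\bar E\;\natural\;D^*S^n\;\natural\;E$$
with an involution $S$ satisfying $S^*\lambda=-\lambda$. The fixed set of $S$ is the zero section $\Sigma$, and $\Sigma\hookrightarrow X$ is a homotopy equivalence.

Let $C_1,\dots,C_k$ be the co-cores of $E$. Join $\partial C_{j-1}$ to $\partial C_j$ by a framed isotropic arc, for $j=1,\dots,k$. The involution is free on $\partial X$, which has dimension at least five. So we can make these arcs and their mirror images pairwise disjoint, with interiors that avoid all co-cores.

Perform the boundary connected sum along each arc, and its image under $S$ along the mirror arc. The second operation is again a boundary connected sum. This is because the local model, in the symplectisation of $J^1\mathbb R^{n-1}$, is invariant under the reflection of fronts $(q,p,z)\mapsto(q,-p,-z)$ (for the model, see Dimitroglou Rizell, 2016). After completing, we obtain an $S$-invariant Lagrangian plane
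$$C=SC_k\,\natural\cdots\natural\,SC_1\,\natural\,C_0\,\natural\,C_1\,\natural\cdots\natural\,C_k\subset\hat X.$$
It is conical at infinity, meets $\Sigma$ only at $x$, and is the cotangent fibre near $x$. Enlarge $X$ inside $\hat X$ so that $C$ is conical outside $X$. Define
$$M=\hat X\setminus C,\qquad L=\Sigma\setminus\{x\}.$$
Then $S$ is an anti-symplectic involution of $M$ with fixed set $L$.

**Proposition 3.3.** *There is a diffeomorphism $h:M\to\mathbb R^{2n}$ with $hS=Rh$.*

*Proof.* Let $W$ be $X$ minus an invariant open tubular neighbourhood of $C$. Then $M$ is equivariantly diffeomorphic to the interior of $W$.

As $C$ has codimension $n\ge3$, $W$ is simply connected. The homology $H_*(X,W)$ is $\mathbb Z$, concentrated in degree $n$, and $H_n(X)$ maps isomorphically to it because $C\cdot\Sigma=\pm1$. So $W$ is contractible. Its boundary comes from the simply connected manifold $\partial X$ by surgery on an $(n-1)$-sphere, and is also simply connected.

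The fixed set in $W$ is a properly embedded $n$-disc. It has an invariant neighbourhood $D\cong D^n\times D^n$ on which $S=(\mathrm{id},-\mathrm{id})$. The closure $Q$ of $W\setminus D$ is a cobordism, relative to the boundary, from $D^n\times S^{n-1}$ to the closure of $\partial W\setminus D$. All three are simply connected by general position, and
$$H_*(Q,D^n\times S^{n-1})=H_*(W,D)=0.$$
Thus $Q/S$ is an $h$-cobordism of dimension $2n\ge6$ with fundamental group $\mathbb Z/2$. The Whitehead group of $\mathbb Z/2$ vanishes, so $Q/S$ is a product. Hence $W$ is equivariantly diffeomorphic to $D$, up to rounding corners. ∎

**Proposition 3.4.** *$M$ is symplectomorphic to $\mathbb R^{2n}$.*

*Proof.* By (B), $X$ is Weinstein homotopic to $V\cup H$, where $V$ is flexible and the $n$-handle $H$ has co-core $C$. The homotopy gives a symplectomorphism of completions. After a Hamiltonian isotopy, it takes $C$ to the unstable manifold of the critical point in $H$.

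The complement of this unstable manifold is the union of the Liouville trajectories that meet $V$, which is $\hat V$. So $M\cong\hat V$. By Proposition 3.3, $V$ is contractible. Its boundary is simply connected because $n\geq3$, so $V$ is a ball. Now apply (A). ∎

### 3.3 Approximation with one structure

Identify $M$ symplectically with $\mathbb R^{2n}$ so that $S(0)=0$ and $d_0S=R$. This is possible because all linear anti-symplectic involutions are conjugate in $Sp(2n,\mathbb R)$. Our target is
$$\mathcal T=R\circ S.$$

**Theorem 3.5.** *The map $\mathcal T$ is reversible and symplectic, and is smoothly isotopic to the identity through such maps. It equals $F_h$ for an orientation-preserving diffeomorphism $h$. It lies in the $C^\infty$-closures of both $\mathbf H_S$ and $\mathbf H_R$.*

*Proof.* As a product of two anti-symplectic maps, $\mathcal T$ is symplectic, and $R\mathcal TR=SR=\mathcal T^{-1}$. The isotopy is $t^{-1}\mathcal T(t\,\cdot)$, which extends smoothly to the identity at $t=0$.

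Take $h$ from Proposition 3.3, composed if necessary with the reflection in $q_1$. The density results of Section 2 finish the proof, since $g_j\to h$ implies $g_j^{-1}\to h^{-1}$, and hence $F_{g_j}\to F_h$. ∎

## 4. Approximation with both structures

The domain $E$ is not contained in $M$, because $C$ cuts through it. We show that a symplectic linearisation of $S$ on a large ball would nevertheless produce an embedding of $E$ forbidden by Lemma 3.2.

### 4.1 Liouville flows

**Lemma 4.1.** *There is a primitive $\lambda_0$ of $\omega$ on $\hat X$ that equals $\lambda$ outside a compact set, equals $p\,dq$ near $\Sigma$, and pulls back to zero on $C$. It can be chosen so that every Liouville trajectory in $C\setminus\{x\}$ runs from $x$ to infinity.*

*Proof.* Near $\Sigma$ the form $\lambda-p\,dq$ is exact, so we remove it by subtracting the differential of a cut-off primitive. The new form pulls back on $C$ to the differential of a compactly supported function that is constant near $x$. Extend this function to $\hat X$, with compact support and constant near $\Sigma$, and subtract its differential.

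The Liouville field is now tangent to $C$. It points away from $x$ near $x$, and outwards at infinity. By adding the differential of a function that vanishes on $C$ and near $\Sigma$, we can change it along $C$ by any compactly supported vector field on $C\setminus\{x\}$. The part of $C$ between a small sphere about $x$ and the conical end is $S^{n-1}\times[0,1]$, so the last condition can be met. ∎

Enlarge $X$ so that $\lambda_0=\lambda$ near $\partial X$ and outside $X$.

**Lemma 4.2.** *Let a vector field on a manifold point outwards along the boundary. Suppose it has a hyperbolic zero whose unstable manifold is a compact, properly embedded disc $\Delta$. Then every neighbourhood $U$ of $\Delta$ contains a neighbourhood $U'$ of $\Delta$ such that forward orbits starting in $U'$ stay in $U$. These orbits reach the boundary unless they start on the local stable manifold.*

*Proof.* Take a Hartman–Grobman box $D^s\times D^u\subset U$. Orbits starting in the compact set $\Delta\setminus\operatorname{int}D^u$ reach the boundary transversally in bounded time. The same then holds, within $U$, for orbits starting in some neighbourhood $U''$ of that set. Shrink $D^s$ until $D^s\times\partial D^u\subset U''$, and put $U'=U''\cup(D^s\times D^u)$. ∎

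### 4.2 The $C^1$ error

Write $h=(y,z)$, so that $S(y,z)=(y,-z)$. Let $B_r\subset M$ be the open ball of radius $r$ in these non-symplectic coordinates.

**Proposition 4.3.** *For large $r$, there is no symplectic embedding $g:B_{r+2}\to T^*\mathbb R^n$ with $g^{-1}(O)=L\cap B_{r+2}$.*

*Proof.* Take cotangent coordinates centred at $x$, so that $\Sigma=\{p=0\}$ and $C=\{q=0\}$ locally. Let $\chi\ge0$ be a cut-off function with small support, equal to $1$ near $x$, and put
$$\lambda_1=\lambda_0+d(\chi\,q\cdot p).$$
This form pulls back to zero on $\Sigma$ and on $C$, so its Liouville flow $\phi_t$ preserves both. Near $x$ the field is $2p\,\partial_p-q\,\partial_q$, and along $C$, within the chart, it is $(1+\chi)p\,\partial_p$. So $x$ is a hyperbolic zero with unstable manifold $C$, and its local stable manifold lies in $\Sigma$.

Let $\mathfrak c=\bigcap_{t\geq0}\phi_{-t}(X)$ be the compact set of points whose forward orbits stay in $X$. It contains $\Sigma$. By Lemma 4.2 it coincides with $\Sigma$ near $C$. So the closure of $\mathfrak c\setminus\Sigma$ is a compact subset of $M$. Choose $r$ so that it lies in $B_r$.

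Suppose that $g$ exists. By the disc theorem, its restriction to the disc $L\cap\bar B_{r+1}$ extends to a diffeomorphism $\Sigma\to O$. By the relative Lagrangian neighbourhood theorem, this extends to a symplectomorphism between neighbourhoods of $\Sigma$ and $O$ that agrees with $g$ near $L\cap\bar B_r$.

This extension and $g$ glue to a symplectic immersion of a neighbourhood of $\mathfrak c$ in $T^*S^n$. The immersion is injective on $\mathfrak c$, because $g$ sends $\mathfrak c\setminus\Sigma$ injectively into the complement of $O$. It is therefore an embedding on some neighbourhood $\mathcal U$ of $\mathfrak c$. As $\Sigma$ maps onto $O$, the set $\mathcal U\setminus\Sigma$ maps into $T^*S^n\setminus O$.

Finally, $E$ is disjoint from $\Sigma$, so $\phi_{-t}(E)\subset\mathcal U\setminus\Sigma$ for large $t$. This contradicts Lemma 3.2(a). ∎

In particular, no symplectomorphism carries $L$ to the fixed plane of $R$.

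**Theorem 4.4.** *For every $n\geq3$ there are a closed ball $\mathbb B\subset\mathbb R^{2n}$ and $\varepsilon>0$ such that*
$$\|\mathcal T-F_g\|_{C^1(\mathbb B)}\ge\varepsilon$$
*for every symplectic diffeomorphism $g$ of $\mathbb R^{2n}$.*

*Proof.* Take $r$ from Proposition 4.3 and $\mathbb B\supset B_{r+5}$. If the claim fails, there are symplectic $g_j$ such that $S_j=g_j^{-1}Rg_j\to S$ in $C^1(\mathbb B)$.

In the coordinates $(y,z)$, Bochner's maps $\Phi_j=\frac12(\mathrm{id}+SS_j)$ satisfy $\Phi_jS_j=S\Phi_j$ and tend to the identity in $C^1$. For large $j$ they are injective on $B_{r+5}$. The fixed set $g_j^{-1}(O)$ of $S_j$ therefore equals $\Phi_j^{-1}(L)$ in $B_{r+4}$, and converges there to $L$ in $C^1$.

In a Weinstein neighbourhood of the disc $L\cap\bar B_{r+3}$, this fixed set is the graph of $dk_j$, with $k_j\to0$ in $C^1$. Regard $k_j$ as a Hamiltonian and multiply it by a fixed cut-off function. With the appropriate sign, its time-one map $\theta_j$ is uniformly close to the identity and carries $L$ onto the graph near $\bar B_{r+2}$. For large $j$, the map $g_j\circ\theta_j$ contradicts Proposition 4.3. ∎

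### 4.3 The uniform error

Uniform closeness of two involutions does not make one fixed set a graph over the other. It does preserve the parity of linking numbers, and in three degrees of freedom this is enough.

**Theorem 4.5.** *For $n=3$ there are a closed ball $\mathbb B\subset\mathbb R^6$ and $\varepsilon>0$ such that*
$$\sup_{\mathbb B}|\mathcal T-F_g|\ge\varepsilon$$
*for every symplectic diffeomorphism $g$ of $\mathbb R^6$.*

*Proof.* *Step 1: a circle extension of $X$.* In the model (3), let $P_0=\{s=0\}\setminus\{0\}$. The Kustaanheimo–Stiefel map
$$P_0\to T^*S^3\setminus O,\qquad(\xi,\eta)\mapsto(q,p)=\big(\xi\eta^{-1},\tfrac12\xi i\bar\eta\big),$$
is a principal circle bundle. It restricts to the Hopf bundle on each cotangent sphere. Substituting $\xi=q\eta$ in (3) shows that it pulls $p\,dq$ back to $\tilde\lambda$. We take $x=1\in S^3$, so the preimage of the fibre over $x$ is $\{\xi=\eta\neq0\}$.

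A punctured neighbourhood of $\Sigma$ includes into $\hat X\setminus\Sigma$ as a homotopy equivalence. So $P_0$ extends to a circle bundle $\pi:P\to\hat X\setminus\Sigma$. Choose a connection form $\alpha$ that equals $\langle\xi i,d\xi\rangle/|\xi|^2$ near $\Sigma$ and is trivial over $E$. Near $\Sigma$, the map
$$(\xi,\eta,s)\mapsto\big((1+2s/|\xi|^2)^{1/2}\xi,\ \eta\big)$$
identifies the form $\pi^*\lambda_0+s\alpha$ on $P\times\mathbb R$ with $\tilde\lambda$.

Fix a small $\delta>0$, and then a much smaller $s_1>0$. Use this map to glue
$$\{|\eta|<2\delta,\ |s|<s_1\}\subset\mathbb H^2\qquad\text{to}\qquad P|_{X\setminus\{|p|\le\delta^2/2\}}\times(-s_1,s_1).$$
The result is an exact symplectic $8$-manifold $(\tilde X,\tilde\lambda)$ with a circle action. The moment map $s:\tilde X\to(-s_1,s_1)$ is proper, and the Liouville field points outwards along the boundary.

The set $\tilde C=\pi^{-1}\big((C\cap X)\setminus\{x\}\big)\cup\{0\}$ is a smooth Lagrangian disc in $\{s=0\}$. On the zero level, the Liouville field projects to that of $\lambda_0$. So its trajectories in $\tilde C\setminus\{0\}$ run from $0$ to the boundary.

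Near $0$, put $\tilde q=(\xi-\eta)/\sqrt2$ and $\tilde p=(\xi+\eta)i/\sqrt2$. Then $\tilde\lambda=\frac12(\tilde p\,d\tilde q-\tilde q\,d\tilde p)$ and $\tilde C=\{\tilde q=0\}$. Add $\frac32d(\chi\,\tilde q\cdot\tilde p)$ to $\tilde\lambda$, where $\chi\geq0$ is an invariant cut-off function equal to $1$ near $0$. As before, $0$ becomes a hyperbolic zero with unstable manifold $\tilde C$. The new Liouville flow $\tilde\phi_t$ commutes with the circle action, multiplies $s$ by $e^t$, and is defined for all $t\le0$.

*Step 2: a compact set in $M\setminus L$.* The invariant compact set
$$A=P|_E\times\{s_1/2\}$$
has symplectic quotient $E$. It misses $\tilde C$, because it lies in a non-zero level. Let $Z$ be the set of accumulation points of $\tilde\phi_{-t}(A)$ as $t\to\infty$. Then $Z$ is a compact subset of the zero level, in the interior of $\tilde X$. Lemma 4.2 with $U=\tilde X\setminus A$ shows that $Z$ misses $\tilde C$.

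Hence $\pi(Z)$ is a compact subset of $M\setminus L$. Choose $r\geq2$ so that it lies in
$$U_r=\{|y|<r,\ 1/r<|z|<r\}.$$
The inclusion $U_r\subset M\setminus L$ is a homotopy equivalence, and a meridian of $L$ is a cotangent sphere. So $c_1(P)$ generates $H^2(U_r)\cong\mathbb Z$.

*Step 3: linking.* Take $\mathbb B\supset\bar U_r$ and suppose that the theorem fails. Then for arbitrarily small $\varepsilon'$ there is a symplectic $g$ such that $S'=g^{-1}Rg$ is $\varepsilon'$-close to $S$ on $U_r$, in the coordinates $(y,z)$. For $\varepsilon'<2/r$, the map $S'$ has no fixed point in $U_r$, so $g(U_r)$ misses $O$.

There is a continuous map $\iota:S^2\to U_r$, within $3\varepsilon'$ of $z\mapsto(0,z)$, with $\iota(-z)=S'\iota(z)$. To build it, give $S^2$ two antipodal cells in each of the dimensions $0,1,2$. Extend $\iota$ over one cell of each pair without increasing the error, and over the other by equivariance. Each dimension adds at most $\varepsilon'$ to the error.

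The $p$-component of $g\circ\iota$ is an odd map $S^2\to\mathbb R^3\setminus\{0\}$. By Borsuk's theorem it has odd degree. So $g^*c_1(P_0)=d\,c_1(P)$ on $U_r$ for an odd integer $d$.

*Step 4: the contradiction.* Since $d\neq0$, the map $g$ lifts to an embedding of $(P|_{U_r})/\mathbb Z_{|d|}$ in $P_0$. The lift intertwines rotation by $\theta$ with rotation by $d\cdot\theta$, and it preserves the restricted symplectic forms.

By the equivariant coisotropic neighbourhood theorem, the lift extends to a symplectic embedding $\mathcal U/\mathbb Z_{|d|}\to\mathbb H^2$, where $\mathcal U$ is an invariant neighbourhood of $Z$ in $\tilde X$. This embedding divides the moment map by $d$.

For large $t$ we have $\tilde\phi_{-t}(A)\subset\mathcal U$. Passing to circle quotients gives a scaled embedding of $E$ in $Y_{s_0}$, with $s_0=e^{-t}s_1/(2d)\ne0$. This contradicts Lemma 3.2(b). ∎

Conjugating $\mathcal T$ by a dilation preserves all the properties above. So $\mathbb B$ may be taken to be the unit ball in both theorems.

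## 5. Conclusion

For every $n\geq3$, with closures taken in $C^k$ for any $1\le k\le\infty$, we have shown that
$$\overline{\mathbf H_{HR}}\ \subsetneq\ \overline{\mathbf H_S}\cap\overline{\mathbf H_R}.$$
For $n=3$ this also holds with $k=0$. The lower bounds apply to all symplectic $g$, so no increase in depth and no change of symplectic layer removes them.

The phenomenon does not occur for planar maps, the setting of the experiments of Valperga et al. (2022). Suppose that $n=1$ and $S=h^{-1}Rh$, with $h$ orientation-preserving. Then $h_*\omega=\rho\,dp\wedge dq$ with $\rho$ positive and even in $p$. Composing $h$ with $(q,p)\mapsto(q,\int_0^p\rho)$ gives an equivariant area-preserving embedding. On any disc, this agrees with a global area-preserving diffeomorphism.

We have not settled the case $n=2$, or the uniform bound for $n\ge4$. Our bounds concern worst-case error, and we make no claim about averaged losses.
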